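# Distributed $k$-Center Clustering That Matches the Sequential Answer Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to cluster massive data is to run a sequential algorithm on every machine and then run it again on the collected centers. For $k$-center, Malkomes et al. proved that this scheme is a 4-approximation and observed that it does about as well as the sequential algorithm. We ask when it can return *exactly* the sequential output, however the data is divided. The answer is governed by dimension. In $\mathbb{R}^D$ we give such an algorithm with $(D+1)(k-1)+1$ centers and a ratio that depends only on $D$. With fewer than $(D+1)(k-1)$ centers, no such algorithm has a finite ratio. For $N$-point metrics and every fixed number of centers, we determine the best ratio up to a logarithmic factor. We also extend both bounds in $\mathbb{R}^D$ to clustering with outliers.

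## 1 Introduction

Large datasets are clustered on many machines, and the user rarely controls which machine holds which point. If the output depends on that placement, two runs on the same data can disagree, and neither can be reproduced on a single machine.

The $k$-center problem asks for $k$ data points that minimize the largest distance from a point to its nearest center. The farthest-first algorithm GREEDY is a 2-approximation [8]. Malkomes, Kusner, Chen, Weinberger and Moseley [14] run GREEDY on each machine and then on the union of the results. They prove a ratio of 4, and a ratio of 13 for a variant with outliers. In their experiments the distributed and sequential costs nearly coincide. Later work obtained nearly sequential ratios in spaces of bounded doubling dimension [3, 5].

These results compare costs, and composable coresets [12] and mergeable summaries [1] likewise preserve a guarantee on the error. Feldman et al. [7] require the output itself to be independent of how the data is combined, but they allow arbitrary messages. Summaries built on fixed grids, as in the streaming algorithm of [5], do not depend on the order of the data. There, however, one cluster in $\mathbb{R}^D$ can occupy $2^D$ cells.

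Can the scheme of [14] reproduce the sequential output exactly? That is, is there an approximation algorithm $S$ such that

$$S\big(S(U_1)\cup\dots\cup S(U_m)\big)=S(U)\tag{1}$$

for every partition $U_1,\dots,U_m$ of every input $U$? We call such an algorithm *partition invariant*. If $k$ centers are too few, how many must it open? We know of no earlier lower bound beyond the trivial $k$.

**Contributions.** We answer the question in $\mathbb{R}^D$ to within one center. All ratios are measured against the optimum with $k$ centers.

**Theorem 1.1.** *Let $k\ge2$. In $\mathbb{R}^D$ with the $\ell_\infty$ norm, there is a partition invariant algorithm with $(D+1)(k-1)+1$ centers and ratio $2(2D+1)^2$. Under any norm, no partition invariant algorithm with fewer than $(D+1)(k-1)$ centers has a finite ratio.*

Thus no replacement for GREEDY makes the scheme of [14] exact with $k$ centers, even for $k=3$ on a line or $k=2$ in the plane. In general metrics, the exponent of the best ratio improves once for every $k-1$ additional centers.

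**Theorem 1.2.** *Let $s\ge k\ge2$ and $\Lambda=\lfloor (s-1)/(k-1)\rfloor$. Every $N$-point metric space has a partition invariant algorithm with $s$ centers and ratio $O(N^{1/\Lambda}\log N)$. In some $N$-point metric space, every such algorithm has ratio at least $\frac1{33}\big(\frac N{k-1}\big)^{1/\Lambda}-2$.*

For $k\le\sqrt N$, it follows that $\Theta(k\log N/\log\log N)$ centers are necessary and sufficient for a polylogarithmic ratio.

With $z$ outliers, the first round of [14] selects $k+z$ points such that *every* point is within $O(\mathrm{OPT})$ of one of them. We determine the cost of making this step exact, again to within one point.

**Theorem 1.3.** *Let $k,z\ge1$. In $\mathbb{R}^D$ with the $\ell_\infty$ norm, a partition invariant algorithm selects $(D+1)k+z$ points that cover all points within $O(D^2)\,\mathrm{OPT}$. No finite factor is possible with fewer than $(D+1)k+z-1$ points. The selection yields a two round $O(D^2)$-approximation, with $k$ centers and $z$ outliers, whose output does not depend on the partition.*

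The algorithms combine GREEDY with known geometric constructions. The main work is in the lower bounds. Lebesgue's covering theorem would handle algorithms that round to a fixed partition of space, as in [17]. A general algorithm need not do this, and what it keeps in one region may depend on the data in all the others.

## 2 Preliminaries

**The problem.** Fix a metric space $(M,d)$, which the algorithm may know in advance. A *record* has a location in $M$ and a unique integer identifier. As in [14], different records may be at distance zero. The *first* record of a set is the one with the smallest identifier. An input $U$ is a finite set of records. We write $d_X(u)=\min_{v\in X}d(u,v)$. OPT is the minimum of $\max_{u\in U}d_X(u)$ over sets $X\subseteq U$ of at most $k$ records.

An *algorithm with $s$ centers* is a map $S$ with $S(U)\subseteq U$ and $1\le|S(U)|\le s$ for nonempty $U$. It has *ratio* $\alpha$ if $d_{S(U)}(u)\le\alpha\,\mathrm{OPT}$ for every input $U$ and every $u\in U$. The lower bounds put no limit on running time.

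**MapReduce.** In the first round, machine $i$ computes $S(U_i)$. In the second, machine 1 applies $S$ to the union. The parts in (1) may have any sizes, including zero. Hence (1) implies $S(S(A))=S(A)$ and, for disjoint $A$ and $B$,

$$S(S(A)\cup B)=S(A\cup B).\tag{2}$$

A partition invariant algorithm therefore also gives the same output under any tree of merges.

**Ultrametrics.** An ultrametric $\delta$ is a metric with $\delta(x,y)\le\max\{\delta(x,w),\delta(w,y)\}$. We allow the value $\infty$. The classes of the equivalence relation $\delta(u,v)\le t$ on records are called *$t$-balls*. The classes of the relation "$u=v$ or $\delta(u,v)<t$" are called *$t$-cells*.

For $\beta\ge1$, we call $\delta$ *$(\Lambda,\beta)$-faithful* if $\delta\ge d$ and every set of $\Lambda+1$ locations of $d$-diameter $r$ contains two locations with $\delta\le\beta r$.

**Sequential algorithm.** We use GREEDY with an ultrametric in place of $d$.

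> **Algorithm 1** $\mathrm{GREEDY}_\delta(U,s)$
> 1. Let $X$ consist of the first record of $U$.
> 2. While $|X|<\min\{s,|U|\}$, add the first record among those $v\in U\setminus X$ that maximize $\delta_X(v)$.
> 3. Output $X$.

## 3 Exact $k$-Center in MapReduce

Algorithm 2 is the scheme of [14] applied to Algorithm 1.

> **Algorithm 2** $\mathrm{EXACT\text{-}MR}(U_1,\dots,U_m,s)$
> 1. Machine $i$ sends $\mathrm{GREEDY}_\delta(U_i,s)$ to machine 1.
> 2. Machine 1 forms the union $W$ and outputs $\mathrm{GREEDY}_\delta(W,s)$.

Its resource bounds are immediate.

**Proposition 3.1.** *EXACT-MR takes two rounds and communicates at most $sm$ records. Machine $i$ stores $O(|U_i|+sm)$ records.*

Greedy selection in ultrametrics is known to have matroid-like structure [10]. We need the following property.

**Lemma 3.2.** *For every ultrametric $\delta$, the algorithm $S=\mathrm{GREEDY}_\delta(\cdot,s)$ is partition invariant.*

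*Proof.* We show that $x\in B\subseteq U$ and $x\in S(U)$ imply $x\in S(B)$. This is clear if $x$ is the first record of $U$. Otherwise, let $t$ be the value of $\delta_X(x)$ when $x$ is picked from $U$.

Run the algorithm on any set $A$, with no limit on the number of picks. The run begins with two phases.

- While some $t$-ball of $A$ has no pick, the next pick lies in such a ball. It is the first record of that ball, since all records of the ball are equally far from $X$.
- After that, while some $t$-cell has no pick, the farthest unpicked records are those in such cells. So the run picks the first records of these cells, in order of identifier.

Let $\varphi(A)$ count all picks of the first phase, together with those of the second phase whose identifier is at most that of $x$. A $t$-ball meeting $A$ contributes $\max\{1,c\}$ to this count, where $c$ is the number of its cells that contain a record of $A$ with identifier at most that of $x$. Hence $\varphi(B)\le\varphi(U)$.

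On $U$, the record $x$ is picked in the second phase, in position $\varphi(U)\le s$. It is the first record of its cell in $U$, and so also in $B$. It is therefore among the first $\varphi(B)\le s$ picks on $B$.

It follows that $S(U)\subseteq W\subseteq U$. By induction on the steps, the runs on $W$ and on $U$ make the same picks. $\square$

**Lemma 3.3.** *If $\delta$ is $(\Lambda,\beta)$-faithful and $s\ge\Lambda(k-1)+1$, then $\mathrm{GREEDY}_\delta(\cdot,s)$ has ratio $2\beta$.*

*Proof.* Let $X$ be the output and let $t=\max_u\delta_X(u)$. If $t\le2\beta\,\mathrm{OPT}$, we are done because $d\le\delta$. Otherwise there are $s$ picks, at pairwise $\delta$-distance at least $t$. An optimal cluster has diameter at most $2\,\mathrm{OPT}$, so it contains at most $\Lambda$ picks. Since $s>\Lambda(k-1)$, every optimal cluster contains a pick. Every record is then within $2\,\mathrm{OPT}$ of $X$. $\square$

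The next lemma is proved in the supplementary material. Part (a) iterates a rounding with $D+1$ outcomes, of the kind studied in [11, 17]. Part (b) iterates the Ramsey theorem of Mendel and Naor [15].

**Lemma 3.4.** *(a) $\mathbb{R}^D$ with the $\ell_\infty$ norm has a $(D+1,(2D+1)^2)$-faithful ultrametric. On $\mathbb{Z}^D$ there is one computable in polynomial time. (b) For every $\Lambda\ge1$, every $N$-point metric space has a $(\Lambda,O(N^{1/\Lambda}\log N))$-faithful ultrametric.*

These three lemmas give the upper bounds of Theorems 1.1 and 1.2. If only $k$ final centers are wanted, machine 1 can run ordinary GREEDY on $S(U)$. This adds 2 to the ratio, as in [14, Lemma 3.2], and the result still depends only on $U$.

For $k=2$ one center can be saved, so the lower bound of Theorem 1.1 is attained. Keep the first maximizer of each of the $D+1$ functions $u_1,\dots,u_D$ and $-\sum_ju_j$. This rule satisfies (1). If both optimal clusters contain a kept record, the cost is at most $2\,\mathrm{OPT}$. Otherwise all kept records are within OPT of one center $c$. Every record $u$ then has $u_j-c_j\le\mathrm{OPT}$ for all $j$ and $\sum_j(u_j-c_j)\ge-D\,\mathrm{OPT}$. So $\|u-c\|_\infty\le(2D-1)\mathrm{OPT}$, and the ratio is $2D$.

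## 4 Lower Bounds

The proof has three steps. We first turn an algorithm on records into a rule on sets of locations. We then use this rule to compress any probability distribution, continuously, to one supported on at most $s$ locations. Finally, Brouwer's theorem shows that such a compression needs $D+1$ locations for each of $k-1$ clusters.

The first step removes the dependence on identifiers and multiplicities. Its proof is in the supplementary material.

**Lemma 4.1.** *Let $Y$ be a finite set of locations, and let $S$ be partition invariant with $s$ centers on inputs located in $Y$. There is a map $C$ on the subsets of $Y$ with the following properties.*

1. *$C(A)\subseteq A$, and $1\le|C(A)|\le s$ for nonempty $A$.*
2. *$C(C(A)\cup C(B))=C(A\cup B)$ for all $A$ and $B$, disjoint or not.*
3. *If $x\notin A$ and $C(A\cup\{x\})=C(A)$, then there is an input, consisting of records located in $A$ and one record at $x$, from which $S$ drops the record at $x$.*

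Property 2 is Plott's *path independence* [16]. Such maps correspond to convex geometries [13], and we derive the few facts we need.

Property 2 gives $C(C(A))=C(A)$ and $C(C(A)\cup B)=C(A\cup B)$. The sets $B$ with $C(B)=C(A)$ are closed under union, so there is a largest one. We call it the *closure* $\mathrm{cl}(A)$, and we call $K$ *closed* if $K=\mathrm{cl}(K)$.

- **(i)** If $x\in\mathrm{cl}(A)$, then $C(A\cup\{x\})=C(\mathrm{cl}(A)\cup\{x\})=C(A)$.
- **(ii)** If $A\subseteq B$, then $\mathrm{cl}(A)\subseteq\mathrm{cl}(B)$, because $C(\mathrm{cl}(A)\cup B)=C(A\cup B)=C(B)$.
- **(iii)** If $A\subseteq B$ and $C(B)=B$, then $C(A)=A$, because $C(B)\subseteq C(A)\cup(B\setminus A)$.

The next lemma is an explicit form of the known contractibility of the free complex of a convex geometry [6]. Related retractions are used in learning theory [2].

**Lemma 4.2.** *There is a continuous map $\rho$ from the probability vectors on $Y$ to themselves such that, for all $w$,*
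$$\operatorname{supp}\rho(w)\subseteq\mathrm{cl}(\operatorname{supp}w)\qquad\text{and}\qquad|\operatorname{supp}\rho(w)|\le s.$$

*Proof.* List the closed sets $K$ with $C(K)\ne K$ as $K_1,\dots,K_r$, in order of non-increasing size. The map $\rho_j$ subtracts $\lambda=\min_{x\in C(K_j)}w_x$ from every location in $C(K_j)$. It spreads the removed mass evenly over $K_j\setminus C(K_j)$. This map is continuous. Let $\rho$ apply $\rho_1,\dots,\rho_r$ in order.

We claim that the closure of the support never grows, and that after step $j$ it is none of $K_1,\dots,K_j$. Let $K$ be this closure just before step $j$.

If $\lambda=0$, nothing changes. The support does not contain $C(K_j)$, so $K\ne K_j$.

If $\lambda>0$, the support contains $C(K_j)$, so $K\supseteq K_j$ by (ii). By (iii), $K$ is on the list. By induction it is not an earlier entry, so $K=K_j$. The new support lies in $K_j$ and misses a location of $C(K_j)$. Its closure is therefore a proper subset of $K_j$, and is smaller than each of $K_1,\dots,K_j$. This proves the claim.

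At the end, the closure $K$ of the support is not on the list. Hence $|K|=|C(K)|\le s$. $\square$

We use the approximation guarantee in only one way. Say that $S$ is *$(h,\alpha)$-sensitive* if the following holds. Whenever $A$ is a union of at most $h$ sets of diameter at most 1, and the input consists of records located in $A$ and one record farther than $\alpha$ from $A$, the algorithm keeps that record. An algorithm with ratio $\alpha$ is $(k-1,\alpha)$-sensitive, since such inputs have $\mathrm{OPT}\le1$.

The hard spaces are a discrete sphere and one of its faces, both with the $\ell_\infty$ metric:
$$P=\{x\in\mathbb{Z}^q:\|x\|_1=L\},\qquad P^+=\{x\in P:x\ge0\}.$$

**Lemma 4.3.** *Let $L>q(\alpha+1)$ be an integer. Let $Y$ consist of $h$ copies $Y_1,\dots,Y_h$ of $P$, at mutual distance more than $\alpha$. If $S$ is partition invariant with $s$ centers and $(h,\alpha)$-sensitive on $Y$, then $s\ge qh+1$. With $P^+$ in place of $P$, we have $s\ge qh$.*

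*Proof.* Take $C$ and $\rho$ from Lemmas 4.1 and 4.2. View $\mathbb{R}^{qh}$ as $h$ blocks of $q$ coordinates. For $x\in Y_i$, fix a coordinate $j$ that maximizes $|x_j|$. The *label* $\ell(x)\in\mathbb{R}^{qh}$ is the unit vector of coordinate $j$ in block $i$, multiplied by the sign of $x_j$. Define
$$\mu(w)=\sum_{x\in Y}\rho(w)_x\,\ell(x).$$
This map is continuous, and each of its values is a convex combination of at most $s$ labels.

Let $v=(v_1,\dots,v_h)\in\mathbb{R}^{qh}$ be nonzero, and also nonnegative in the case of $P^+$. For $v_i\ne0$, put $p_i=Lv_i/\|v_i\|_1$. Let $w(v)$ be the probability vector whose entry at $x\in Y_i$ is proportional to
$$\|v_i\|_1\cdot\max\{0,\,1-\|x-p_i\|_\infty\},$$
and is zero if $v_i=0$. Some entry is positive, because the coordinates of $p_i$ can be rounded up or down while keeping $\ell_1$ norm $L$. So $w(v)$ is well defined and continuous in $v$. Its support within each copy has diameter at most 1.

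Consider $x\in\operatorname{supp}\rho(w(v))$, say $x\in Y_i$. It lies in the closure of $\operatorname{supp}w(v)$. By (i), property 3 and sensitivity, it is within $\alpha$ of that support. Hence $v_i\neq0$ and $\|x-p_i\|_\infty<\alpha+1<L/q$. The coordinate that defines $\ell(x)$ has $|x_j|\ge L/q$, so it has the same sign in $p_i$. Thus

$$\langle\ell(x),v\rangle>0\quad\text{for all }x\in\operatorname{supp}\rho(w(v)).\tag{3}$$

We now use a standard consequence of Brouwer's theorem. If a continuous map $g$ from the Euclidean unit ball to $\mathbb{R}^{qh}$ has $\langle g(v),v\rangle>0$ on the unit sphere, then its image contains a neighborhood of 0. Indeed, for all small $y$ we still have $\langle g(v)-y,v\rangle>0$ on the sphere. If $y$ were not a value of $g$, a fixed point of $v\mapsto(y-g(v))/\|y-g(v)\|_2$ would contradict this.

*The case of $P$.* Fix any probability vector $w_0$. For unit vectors $v$ and $t\in[0,1]$, set
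$$g(tv)=\mu\big(t\,w(v)+(1-t)w_0\big).$$
By (3), the image of $g$ has interior points. It lies in a finite union of polytopes of dimension at most $s-1$. Hence $s-1\ge qh$.

*The case of $P^+$.* Split $v=v^+-v^-$ into its positive and negative parts. Set
$$g(v)=\|v^+\|_2\,\mu(w(v^+))-v^-,$$
where the first term is 0 if $v^+=0$. By (3), the first term is nonnegative and is supported on coordinates where $v$ is positive. It is nonzero if $v^+\ne0$. So $\langle g(v),v\rangle>0$ for $v\ne0$, and some value of $g$ has all coordinates positive. That value uses all $qh$ labels, so $s\ge qh$. $\square$

**Proof of** [Theorem 1.1] Only the lower bound remains. All norms on $\mathbb{R}^D$ are equivalent, so a finite ratio under one norm is a finite ratio under all. Identify $\mathbb{R}^D$ with the hyperplane $\sum_jx_j=0$ in $\mathbb{R}^{D+1}$ under the $\ell_\infty$ norm, and let $\alpha$ be the ratio there. For $q=D+1$ and every $L$, this hyperplane contains $k-1$ translates of $P^+$ at mutual distance more than $\alpha$. Lemma 4.3 gives $s\ge(D+1)(k-1)$. $\square$

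**Proof of** [Theorem 1.2] Again only the lower bound remains. Put $h=k-1$ and $q=\Lambda+1$, so that $s\le qh$. Let $a=\lfloor(N/h)^{1/\Lambda}/33\rfloor$. We may assume $a\ge1$. With $L=qa$,
$$|P|\le2^{\Lambda+1}\binom{L+\Lambda}{\Lambda}\le4^\Lambda\big(e(2a+1)\big)^\Lambda\le(33a)^\Lambda\le N/h.$$
Take $h$ copies of $P$ and add extra locations to reach $N$. Set every distance not yet defined to $2L$. This is a metric, since $P$ has diameter $2L$. A ratio $\alpha<a-1$ would give $s\ge qh+1$ by Lemma 4.3. Hence $\alpha\ge a-1$, which gives the stated bound. $\square$

## 5 $k$-Center with Outliers

In this section OPT is the optimal radius when $z$ records may be discarded. Let $\delta$ be the ultrametric of Lemma 3.4(a), and let $\beta=(2D+1)^2$. Put $s=(D+1)k+z$ and $S=\mathrm{GREEDY}_\delta(\cdot,s)$, and define $\tau(A)=\max_{u\in A}\delta_{S(A)}(u)$, with $\tau(\emptyset)=0$. Following [14], each machine attaches weights to its picks.

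> **Algorithm 3** $\mathrm{EXACT\text{-}OUTLIERS\text{-}MR}(U_1,\dots,U_m,k,z)$
> 1. Machine $i$ assigns each record to a $\delta$-nearest pick in $S(U_i)$. It sends $\tau(U_i)$ and its picks, each weighted by the number of records assigned to it.
> 2. Machine 1 forms the union $W$. It computes $S(W)$ and $t=\max\{\tau(W),\tau(U_1),\dots,\tau(U_m)\}$.
> 3. It moves all weight in each $t$-ball to the first record of $S(W)$ in that ball.
> 4. It runs the deterministic 3-approximation for $k$-center with $z$ outliers of Charikar et al. [4], under the metric $d$, treating weights as multiplicities.

**Lemma 5.1.** *We have $t=\tau(U)\le2\beta\,\mathrm{OPT}$.*

*Proof.* If $\tau(A)>0$, the picks and a farthest record form $s+1$ records at pairwise $\delta$-distance at least $\tau(A)$. So $\tau(A)$ is the least $r$ for which $A$ meets at most $s$ of the $r$-balls. It is therefore monotone in $A$, which gives $t\le\tau(U)$. The ultrametric inequality and $S(W)=S(U)$ give $\tau(U)\le t$.

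If $\tau(U)>0$, at least $(D+1)k+1$ of those $s+1$ records of $U$ are not outliers. Some $D+2$ of them lie in one optimal cluster. Faithfulness gives $\tau(U)\le2\beta\,\mathrm{OPT}$. $\square$

**Proof of** [Theorem 1.3] By Lemmas 3.2 and 5.1, $S$ is partition invariant and covers every record within $2\beta\,\mathrm{OPT}$.

Steps 1 and 3 keep the weight of each record inside its $t$-ball. So the final weight in a $t$-ball is the number of records of $U$ in it. The weighted instance, and hence the output, depends only on $U$. Every record has moved by at most $t$, so the weighted instance has optimum at most $\mathrm{OPT}+2t$. The cost on $U$ is at most
$$3(\mathrm{OPT}+2t)+t\le(3+14\beta)\mathrm{OPT}.$$

For the lower bound, let $T$ be partition invariant with $s'$ centers, and suppose that it covers every record within $\alpha\,\mathrm{OPT}$. Use the norm from the proof of Theorem 1.1. Let $Y$ consist of $k$ translates of $P^+$ as in Lemma 4.3, with $q=D+1$. Fix a set $F$ of $z-1$ records that are farther than $\alpha\operatorname{diam}Y$ from $Y$ and from each other.

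For every input $A$ located in $Y$, the optimum of $A\cup F$ is at most $\operatorname{diam}Y$. So $T(A\cup F)$ contains $F$, and it meets $A$ if $A\ne\emptyset$. Thus $T'(A)=T(A\cup F)\setminus F$ is an algorithm with $s'-z+1$ centers. Two applications of (2) give
$$T(T'(A)\cup T'(B)\cup F)=T(A\cup T'(B)\cup F)=T(A\cup B\cup F),$$
so $T'$ is partition invariant. It is also $(k,\alpha)$-sensitive, because the optimum may discard $F$ and the one distant record. Lemma 4.3 gives $s'-z+1\ge(D+1)k$. $\square$

## 6 Conclusion

Two round $k$-center clustering can reproduce a sequential algorithm exactly, and in $\mathbb{R}^D$ the price is essentially $D+1$ centers per cluster. Our results are worst-case statements, and we have not run experiments.

Three questions remain open. For $k\ge3$, the bounds of Theorem 1.1 differ by one. Our lower bounds do not cover randomized algorithms that may miss their ratio with small probability. They also concern equation (1), in which one routine serves in both rounds. We do not know how much can be saved if the two rounds use different routines and only the final $k$ centers must be independent of the partition.

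## References

[1] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, K. Yi. Mergeable summaries. *PODS*, 2012.

[2] A. Blondal, H. Hatami, P. Hatami, C. Lalov, S. Tretiak. Simplicial covering dimension of extremal concept classes. arXiv:2511.11819.

[3] M. Ceccarello, A. Pietracaprina, G. Pucci. Solving $k$-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. *PVLDB*, 2019.

[4] M. Charikar, S. Khuller, D. M. Mount, G. Narasimhan. Algorithms for facility location problems with outliers. *SODA*, 2001.

[5] M. de Berg, L. Biabani, M. Monemizadeh. $k$-Center clustering with outliers in the MPC and streaming model. arXiv:2302.12811.

[6] P. H. Edelman, V. Reiner. Counting the interior points of a point configuration. *Discrete Comput. Geom.*, 2000.

[7] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, Z. Svitkina. On distributing symmetric streaming computations. *SODA*, 2008.

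[8] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 1985.

[9] R. L. Graham, B. L. Rothschild, J. H. Spencer. *Ramsey Theory*, 2nd ed. Wiley, 1990.

[10] D. Grinberg, F. Petrov. A greedoid and a matroid inspired by Bhargava's $p$-orderings. *Electron. J. Combin.*, 2021.

[11] W. M. Hoza, A. R. Klivans. Preserving randomness for adaptive algorithms. *RANDOM*, 2018.

[12] P. Indyk, S. Mahabadi, M. Mahdian, V. Mirrokni. Composable core-sets for diversity and coverage maximization. *PODS*, 2014.

[13] G. A. Koshevoy. Choice functions and abstract convex geometries. *Math. Social Sci.*, 1999.

[14] G. Malkomes, M. J. Kusner, W. Chen, K. Q. Weinberger, B. Moseley. Fast distributed $k$-center clustering with outliers on massive data. *NIPS*, 2015.

[15] M. Mendel, A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 2007.

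[16] C. R. Plott. Path independence, rationality, and social choice. *Econometrica*, 1973.

[17] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N. V. Vinodchandran. The geometry of rounding. arXiv:2211.02694.

---

# Supplementary Material

## Omitted Proofs

**Proof of** [Lemma 3.4(a)] Fix a scale $r>0$. Call $c\in\{0,\dots,D\}$ *good* for $x\in\mathbb{R}^D$ if
$$\lfloor x_i/r+1+D/2\rfloor\not\equiv c\pmod{D+1}\quad\text{for all }i.$$
There are only $D$ coordinates, so some $c$ is good. The points for which a given $c$ is good form half-open cubes of side $Dr$. Points in two different such cubes are more than $r$ apart. Let $f_r(x)$ be the center of the cube containing $x$ for the smallest good $c$. Then $f_r$ moves points by at most $Dr/2$, and it takes at most $D+1$ values on any set of diameter at most $r$.

Let $b=2D+1$ and $g_j=f_{b^j}\circ\dots\circ f_b\circ f_1$. Summing the moves gives $\|g_j(x)-x\|_\infty\le b^{j+1}/4$. For distinct $x,y\in\mathbb{Z}^D$, put $\delta(x,y)=b^{j+1}/2$, where $j\ge0$ is least with $g_j(x)=g_j(y)$.

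Such a $j$ exists and is small. Indeed, $f_r$ sends every point of norm less than $r/2$ to 0, so $g_j(x)=0$ once $b^j>4\|x\|_\infty$. Hence $\delta$ is computable in polynomial time. Points that have merged stay merged, so $\delta$ is an ultrametric. The bound on the moves gives $\delta\ge d$.

Take $D+2$ integer points of diameter $r\ge1$, and let $j$ be least with $b^j\ge2r$. Their images under $g_{j-1}$ have diameter at most $r+b^j/2\le b^j$. So two of them have the same image under $g_j$. Their $\delta$-distance is at most $b^{j+1}/2\le b^2r$.

For real points, take the limit in $[0,\infty]$ of $\delta(\lfloor nx\rfloor,\lfloor ny\rfloor)/n$ along a fixed nonprincipal ultrafilter on the positive integers $n$. The ultrametric inequality and both conditions of faithfulness pass to the limit. $\square$

**Proof of** [Lemma 3.4(b)] Mendel and Naor [15] prove the following. For $\varepsilon\in(0,1)$, every $n$-point metric space has a subset of at least $n^{1-\varepsilon}$ points that carries an ultrametric $\delta$ with $d\le\delta\le O(1/\varepsilon)\,d$.

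Assume $N\ge2$, and put $\varepsilon=1/(2N^{1/\Lambda}\ln N)$. Removing such a subset from $n\le N$ points leaves at most
$$n(1-n^{-\varepsilon})\le n\varepsilon\ln N=n/(2N^{1/\Lambda})$$
points. So $\Lambda$ removals exhaust the space. Use the resulting ultrametric inside each subset, and distance $\infty$ between subsets. Among any $\Lambda+1$ locations, two lie in the same subset. $\square$

**Proof of** [Lemma 4.1] *Removing identifiers.* For a set $Q$ of records, let $c(Q)\in\mathbb{N}^Y$ count its records at each location. The vector $c(S(Q))$ takes at most $R=(s+1)^{|Y|}$ values. Put $\omega=R!$ and $H=\max\{3s,\omega\}$.

Place a large pile of records at each location. The product Ramsey theorem [9] says the following. Suppose the sets with a given count vector are colored with $R$ colors, and the piles are large enough. Then there are sub-piles of any prescribed size within which all these sets have one color.

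Apply this successively to every count vector with entries at most $H$, coloring $Q$ by $c(S(Q))$. We obtain piles of size $H$ within which $c(S(Q))=\Phi(c(Q))$ for some function $\Phi$.

*Adding states.* Call the values of $\Phi$ *states*. A state $g$ has sum at most $s$ and satisfies $\Phi(g)=g$. Define $g\oplus g'=\Phi(g+g')$. By (1),
$$\Phi(a+a')=\Phi(a)\oplus\Phi(a')$$
whenever $a+a'$ fits in the piles. Since $H\ge3s$, both ways of adding three states give $\Phi(g+g'+g'')$. So the states form a commutative monoid with at most $R$ elements. Write $n\cdot g$ for the $n$-fold sum of $g$. By the choice of $\omega$, every $\omega\cdot g$ is idempotent.

Let $e_x$ be the state with one record at $x$. Then $\Phi(a)=\bigoplus_xa_x\cdot e_x$. In particular, every state satisfies $g=\bigoplus_xg_x\cdot e_x$. Say that $g$ *avoids* $x$ if $g_x=0$. Because $S(Q)\subseteq Q$, any sum of states that avoid $x$ also avoids $x$.

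For $A\subseteq Y$, define
$$\epsilon_A=\bigoplus_{x\in A}\omega\cdot e_x,\qquad G_A=\Big\{\epsilon_A\oplus\bigoplus_{x\in A}n_x\cdot e_x:\ n_x\ge0\Big\},\qquad C(A)=\bigcup_{g\in G_A}\operatorname{supp}g.$$
Then $C(A)\subseteq A$. Also $C(A)\ne\emptyset$ for $A\ne\emptyset$, since $\epsilon_A$ counts the output on a nonempty input. Idempotence gives
$$\epsilon_{A\cup B}=\epsilon_A\oplus\epsilon_B,\qquad G_{A\cup B}=G_A\oplus G_B,\qquad\omega\cdot g=\epsilon_{\operatorname{supp}g}.$$

*Property 2.* Let $E=\operatorname{supp}\epsilon_A$. Then $\epsilon_A=\omega\cdot\epsilon_A=\epsilon_E$ and $E\subseteq C(A)\subseteq A$. Hence
$$\epsilon_{C(A)}=\epsilon_{C(A)}\oplus\epsilon_E=\epsilon_{C(A)}\oplus\epsilon_A=\epsilon_A,$$
so $G_{C(A)}\subseteq G_A$. Conversely, every $g\in G_A$ equals $\epsilon_A\oplus\bigoplus_xg_x\cdot e_x$ and has support in $C(A)$, so it lies in $G_{C(A)}$. Thus $G_{C(A)}=G_A$. It follows that $G_{C(A)\cup C(B)}=G_{A\cup B}$, which gives property 2.

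*Property 1.* Let $g^*=\epsilon_A\oplus\bigoplus_{y\in A}e_y$, and suppose that $g^*$ avoids some $x\in A$. Then $x$ is also avoided by
$$\epsilon_A=\omega\cdot g^*\qquad\text{and}\qquad\epsilon_A\oplus e_x=g^*\oplus\bigoplus_{y\in A\setminus\{x\}}(\omega-1)\cdot e_y.$$
Every member of $G_A$ is a sum of copies of these two states and of states $e_y$ with $y\ne x$. So $x\notin C(A)$. Hence $C(A)=\operatorname{supp}g^*$, which has at most $s$ elements.

*Property 3.* Let $x\notin A$ and $C(A\cup\{x\})=C(A)$. Then $\epsilon_{A\cup\{x\}}=\epsilon_{C(A)}=\epsilon_A$, so $\epsilon_A\oplus e_x\in G_{A\cup\{x\}}$. This state avoids $x$, since $x\notin C(A\cup\{x\})$. It counts the output of $S$ on an input with $\omega$ records at each location of $A$ and one record at $x$. So $S$ drops that record. $\square$

## Complexity

Algorithm 1 maintains $\delta_X(v)$ for every record $v$. In EXACT-MR, machine $i$ therefore makes $O(s|U_i|)$ evaluations of $\delta$ in the first round, and machine 1 makes $O(s^2m)$ in the second. For integer coordinates of absolute value at most $\Delta\ge2$, one evaluation takes $O(\log\Delta)$ roundings of $O(D)$ arithmetic operations each.
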